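# Near-Minimax Oracle Inequalities for Dynamic Quantile Forecasting with Many Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector autoregression for Value-at-Risk on $N$ series has $p=2N^2+N$ parameters. This paper determines, up to logarithmic factors, the cost of competing with that class out of sample when $N$ may be as large as the sample size $T$. The benchmark forecasts have bounded root mean square, and their feedback matrix has absolute column sums at most one, which allows unit roots. For arbitrary data, the minimax excess check loss is $\min\{N/\sqrt T,(N/T)^{1/4}\}$. For stationary predictors whose linear filters have comparable $L_k$ and $L_2$ norms, it is $\sqrt{N/T}\,\min\{N,\sqrt{T/N}\}^{1/k}$. One polynomial-time rule, which is updated every period and may forecast outside the class, attains all these rates without correct specification or mixing. About $\sqrt p$ observations therefore suffice. If the bound on the column sums is any fixed number above one, about $p$ observations are necessary, even for feedback matrices with spectral radius zero.

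**Keywords:** VAR for VaR, oracle inequality, minimax rate, high-dimensional time series, online learning.

**JEL:** C14, C32, C53, C55.

## 1 Introduction

The VAR for VaR of White, Kim, and Manganelli (2015) extends the CAViaR recursion of Engle and Manganelli (2004) so that tail risk can spill over between series. Its parameters multiply quickly. For the 24 countries in the Growth-at-Risk study of Llorens-Terrazas (2022) there are 1,176 of them, against fewer than 240 quarters of data.

Llorens-Terrazas (2022) gives an oracle inequality for this class under misspecification, at the rate $\sqrt{p\log T/(NT)}$, and suggests reading $NT$ as an effective sample size. With $p$ of order $N^2$, that reading makes a strong prediction: a number of observations proportional to $N$ should be enough. The theorem cannot confirm it. As its author points out, $N$ and $p$ are held fixed, and the argument needs forecasts with exponentially fading memory.

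There is good reason to doubt the prediction. Common shocks can make a cross-section no more informative than a single observation. Feedback also prevents estimation equation by equation, since every forecast depends on all $p$ parameters. Counting parameters gives the rate $N/\sqrt T$. Truncating the recursion at $L$ lags gives $\sqrt{NL/T}$, which is adequate for short memory and useless near a unit root.

This paper settles the question up to logarithms. Let $B$ be the feedback matrix and $\|B\|_1$ its largest absolute column sum. For $2\le N\le T$ and benchmarks of bounded root mean square, the results are as follows.

| Feedback | Data | Minimax excess loss, up to logarithms |
|---|---|---|
| $\lVert B\rVert_1\le1$ | arbitrary | $\min\{N/\sqrt T,\ (N/T)^{1/4}\}$ |
| $\lVert B\rVert_1\le1$ | stationary predictors with $L_k$–$L_2$ equivalence (A.1) | $\sqrt{N/T}\,\min\{N,\sqrt{T/N}\}^{1/k}$ |
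| $\lVert B\rVert_1\le\bar B$, fixed $\bar B>1$, spectral radius zero | bounded i.i.d. predictors | at least $\min\{1,N/\sqrt T\}$ |

Three conclusions follow.

1. The predicted sample size is right for arbitrary data, unit roots included. The excess loss vanishes once $T$ exceeds $N$ by a power of a logarithm.
2. The predicted rate is right when filters of the predictors have light tails. Otherwise the worst-case effective sample size is smaller, and it equals $N^{1-2/k}T$ when $T\ge N^3$.
3. The column-sum restriction, which Llorens-Terrazas (2022) imposes for stability, is what makes the class learnable from so few observations. A restriction on eigenvalues cannot replace it.

The upper bounds use a special feature of the model: its state is the forecast itself, so no large quantity can be hidden in the recursion. This leads to an exact factorization of every forecast over a fixed family of frequency bands, with total weight controlled by the size of the forecast. A matrix exponential update then learns the factors.

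The paper connects three lines of work.

**Oracle inequalities for recursive forecasts.** Brownlees and Llorens-Terrazas (2024) and Llorens-Terrazas (2022) study empirical risk minimization in fixed dimension under mixing. McDonald, Shalizi, and Schervish (2017) give related generalization bounds. The bounds of Chen, Li, and Zhao (2020) and Cheng, Huang, and Ma (2024) for recurrent networks allow many states, but grow with the total number of weights.

**Large VARMA models.** Wilms, Basu, Bien, and Matteson (2023) and Zheng (2025) handle high dimension through sparsity in a model for the conditional mean. Paulin and Elvira (2026) give scalable estimators with guarantees for correctly specified Gaussian models. Here the loadings on the predictors may be dense, and the data need not follow any model.

**Learning linear dynamical systems.** Online prediction by lag truncation (Anava, Hazan, Mannor, and Shamir, 2013; Ghai et al., 2020) pays polynomially for the memory of the benchmark. Spectral filtering avoids this under conditions on the spectrum, or at a polynomial cost in the state dimension (Hazan, Singh, and Zhang, 2017; Hazan et al., 2018). Marsden and Hazan (2026) and Ran-Milo, Assos, and Hazan (2026) obtain bounds free of the state dimension when the data are generated by a system with suitably restricted eigenvalues.

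The closest result in method is Lee (2022), who denoises Hankel matrices at dyadic scales. It assumes a correctly specified stable system with i.i.d. Gaussian inputs. With all dimensions equal to $N$ and no process noise, its error bound per series is about $\sqrt{N/T}$ for weakly correlated output noise, and $N/\sqrt T$ when that noise has a common factor. The borrowed ingredients of the present proofs are credited in Section 4.

**Outline of the paper.** Section 2 defines the class and the forecasting rule. Section 3 states the two theorems, Section 4 reduces them to five propositions, and Section 5 lists open questions. Appendix A gives complete proofs, and Appendix B checks the moment assumption in examples.

## 2 Methodology

**Notation.** For vectors, $\|\cdot\|_r$ is the $\ell_r$ norm and $\mathbf e_m$ is the $m$th unit vector. For matrices, $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_{\rm op}$ is the spectral norm. A prime denotes the transpose and a star the conjugate transpose. For random variables, $\|V\|_{L_r}=(\mathbb E|V|^r)^{1/r}$.

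Throughout, $T\ge16$ and $2\le N\le T$. Forecasts are evaluated at $t=T+1,\dots,H$, where $H=T+M$, $M=\lceil\gamma T\rceil$ and $\gamma>0$ is fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\gamma$ and may change between occurrences.

### 2.1 The multivariate CAViaR class

Let $Y_0,Y_1,\dots$ take values in $\mathbb R^N$, and fix a measurable map $s:\mathbb R^N\to\mathbb R^N$, such as the coordinatewise absolute value. The benchmark forecasts are

$$f_{\theta t}=\omega+As(Y_{t-1})+Bf_{\theta\,t-1}=\mathbf Ax_t+Bf_{\theta\,t-1},\tag{1}$$

where $\mathbf A=(\omega,A)$, $\theta=(\mathbf A,B)$ and $x_t=(1,s(Y_{t-1})')'$. Set $x_t=0$ and $f_{\theta t}=0$ for $t\le0$. For a known $\bar A\ge1$, the parameter space is

$$\Theta(\bar B)=\Big\{\theta:\ \max_{i,j}|\mathbf A_{ij}|\le\bar A,\ \ \|B\|_1\le\bar B\Big\}.$$

The bound $\bar A$ enters the results only through its logarithm.

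### 2.2 Loss function

For levels $\tau_1,\dots,\tau_N\in[0,1]$, a forecast $f$ incurs the loss

$$l_t(f)=\frac1N\sum_{i=1}^N\rho_{\tau_i}(Y_{it}-f_i),\qquad \rho_\tau(y)=y\,(\tau-I(y<0)).$$

Write $\underline\tau=\min_i\min\{\tau_i,1-\tau_i\}$. Given the issued forecast $\hat f_t$, let $\psi_t\in[-1,1]^N$ have entries $\psi_{it}=\tau_i-I(Y_{it}<\hat f_{it})$. By convexity,

$$l_t(\hat f_t)-l_t(f)\le N^{-1}\psi_t'(f-\hat f_t)\qquad\text{for all }f\in\mathbb R^N.\tag{2}$$

### 2.3 Estimation

Let $\mathcal N$ be the set of powers of two in $[1,H]$, called *scales*. A *band* is a pair $(n,\zeta)$ with $n\in\mathcal N$ and $\zeta^{8n}=1$, $\zeta\in\mathbb C$. There are at most $16H$ bands. The tuning constants are

$$J=\min\{N,\sqrt{T/N}\},\quad a_n=\min\Big\{\frac JT,\frac1{nN}\Big\},\quad \delta=\frac1{\bar A^2T^8},\quad \eta=\frac1{4\sqrt{NT}},\quad \epsilon=\frac1{T^3}.$$

Each band carries out three operations. The band index is suppressed.

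**Filtering.** For integer $j$, let $v_j=\max\{0,\min\{1,(j+1)/n,(7n-1-j)/n\}\}$. Compute

$$z_t=\frac1{8n}\sum_jv_j\zeta^{-j}x_{t-j},\qquad \tilde z_t=\frac1n\sum_{j=0}^{n-1}\zeta^{-j}z_{t-j}.$$

**Standardizing.** Let $I_n=\{T-n+1,\dots,H\}$ and $D_{T-n}=\delta\mathbf I_{N+1}$. Call $t\in I_n$ *marked* if $z_t^*D_{t-1}^{-1}z_t>N$. Set $D_t=D_{t-1}+a_nz_tz_t^*$ if $t$ is marked, and $D_t=D_{t-1}$ otherwise. Put $\mathbf D_t=\operatorname{diag}(\mathbf I_N,D_t)$.

**Updating.** Start from $\Sigma_T=0$. For $t>T$, form

$$W_t=\epsilon\,\mathbf D_t^{-1/2}\exp\big(\mathbf D_t^{-1/2}\Sigma_{t-1}\mathbf D_t^{-1/2}\big)\mathbf D_t^{-1/2},$$

and let $W_t^{12}$ be its upper right $N\times(N+1)$ block. The issued forecast is the sum over all bands,

$$\hat f_t=\sum_{(n,\zeta)}\operatorname{Re}\big(W_t^{12}\tilde z_t\big).\tag{3}$$

Once $Y_t$ is observed, each band sets

$$G_t=\begin{pmatrix}0&\psi_t\tilde z_t^*\\ \tilde z_t\psi_t'&0\end{pmatrix},\qquad \Sigma_t=\Sigma_{t-1}+\eta G_t-\eta^2G_t\mathbf D_t^{-1}G_t.$$

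The forecast $\hat f_t$ depends only on $Y_0,\dots,Y_{t-1}$. Counting an eigendecomposition as $O(N^3)$ arithmetic operations, each period costs $O(TN^3+T^2N)$.

## 3 Theory

### 3.1 Framework

**Risk.** A *forecasting rule* is any sequence of measurable functions $\tilde f_t=\tilde f_t(Y_0,\dots,Y_{t-1})$. Its risk is

$$R(\tilde f)=\frac1M\sum_{t=T+1}^H\mathbb E\,l_t(\tilde f_t),$$

and $R(\theta)$ denotes the risk of (1).

**Size of a benchmark.** The scale of the bounds is set by the average root mean square of the benchmark,

$$\hat\sigma(\theta)=\frac1N\sum_{i=1}^N\Big(\frac1H\sum_{t=1}^Hf_{\theta it}^2\Big)^{1/2},\qquad \sigma(\theta)=\frac1N\sum_{i=1}^N\Big(\frac1H\sum_{t=1}^H\mathbb Ef_{\theta it}^2\Big)^{1/2}.$$

These quantities are bounded whenever the forecasts are, however persistent the recursion may be.

**Rates.** For $k\ge2$, define

$$r_k=\sqrt{N/T}\;J^{1/k},\qquad\text{so that}\quad r_2=\min\{N/\sqrt T,\ (N/T)^{1/4}\}.$$

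The logarithmic factors are $\hat\Lambda=\log(T\bar A\max_{t\le H}\|x_t\|_2)$ and $\Lambda=\log\big(T\bar A(\mathbb E\|x_1\|_2^2)^{1/2}\big)$.

### 3.2 Assumptions and main results

Only one probabilistic assumption is used.

**A.1.** *Each $Y_t$ is integrable and each $x_t$ is square integrable. For $1\le t,t'\le H$, the matrix $\mathbb Ex_tx_{t'}'$ depends only on $t-t'$. There are $k\ge2$ and $K\ge1$ such that, for all nonrandom real vectors $\mathbf c_1,\dots,\mathbf c_H$,*

$$\Big\|\sum_{t=1}^H\mathbf c_t'x_t\Big\|_{L_k}\le K\Big\|\sum_{t=1}^H\mathbf c_t'x_t\Big\|_{L_2}.$$

For $k=2$ the inequality is vacuous. Stationary Gaussian predictors satisfy it with $K=\sqrt k$, whatever their serial and cross-sectional correlations. Appendix B verifies it, with $K$ free of $N$, for linear processes and for absolute values of stochastic volatility panels.

**Theorem 1.** *The rule (3) has the following properties.*

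*(i) For every data sequence and every $\theta\in\Theta(1)$,*

$$\frac1M\sum_{t=T+1}^H\big[l_t(\hat f_t)-l_t(f_{\theta t})\big]\le C\hat\Lambda^3\Big(\hat\sigma(\theta)+\frac1T\Big)r_2.$$

*(ii) Under A.1,*

$$R(\hat f)\le\inf_{\theta\in\Theta(1)}\Big\{R(\theta)+CK\Lambda^3\Big(\sigma(\theta)+\frac1T\Big)r_k\Big\}.$$

*(iii) Suppose that A.1 holds with $k>2$, that $\underline\tau>0$, and that $\bar B\le\exp(-80\Lambda/T)$. With $\mu=\max_{T<t\le H}N^{-1}\mathbb E\|Y_t\|_1$,*

$$R(\hat f)\le\inf_{\theta\in\Theta(\bar B)}R(\theta)+CK^{\frac{2k-2}{k-2}}\Lambda^3\Big(\frac\mu{\underline\tau}+\frac1T\Big)r_k.$$

The rule does not need to know $k$, $K$ or the size of the benchmark. Part (iii) removes that size from the bound, at the price of staying about $\Lambda/T$ away from a unit root.

The second theorem shows that neither the rates nor the restriction on $B$ can be improved.

**Theorem 2.** *Let $\underline\tau>0$ and $\bar A\ge N$. The following statements hold for $T\ge T_0$, where $c>0$ and $T_0$ depend only on $\gamma$, $\underline\tau$ and, in part (ii), $\bar B$.*

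*(i) For each $k\ge2$ there is a coordinatewise map $s$ with the following property. For every forecasting rule $\tilde f$ there are a strictly stationary process, with $Y_t$ and $s(Y_t)$ in $[-1,1]^N$ and satisfying A.1 with $K=4\sqrt k$, and a parameter $\theta\in\Theta(1)$ with $\sigma(\theta)\le1$, such that*

$$R(\tilde f)-R(\theta)\ge\frac{c\,r_k}{\log^2T}.$$

*The same bound holds for the realized average excess loss on some data sequence with these ranges, against some $\theta\in\Theta(1)$ with $\hat\sigma(\theta)\le1$.*

*(ii) Let $\bar B>1$ and let $s$ be the coordinatewise absolute value. For every forecasting rule $\tilde f$ there are a strictly stationary process, with $|Y_{it}|\le1$ i.i.d. over $(i,t)$ and satisfying A.1 with $K=\sqrt k$ for every $k\geq 2$, and a parameter $\theta\in\Theta(\bar B)$ with $B$ nilpotent and $\sigma(\theta)\le1$, such that*

$$R(\tilde f)-R(\theta)\ge\frac{c}{\log^2T}\min\Big\{1,\frac N{\sqrt T}\Big\}.$$

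Since $p\asymp N^2$, one has $r_k\asymp\sqrt{p/(NTJ^{-2/k})}$. The effective sample size is therefore $NT/J^{2/k}$. For Gaussian predictors one may take $k=\max\{2,\log N\}$, which gives $J^{1/k}\le e$. The rate $\sqrt{p/(NT)}$ then holds up to logarithms for all $N\le T$, unit roots included.

### 3.3 Additional Discussion

**Relation to the M-estimator.** Llorens-Terrazas (2022) studies a minimizer of the in-sample loss that is held fixed afterwards. Rule (3) is updated during the evaluation period, and its forecasts need not have the form (1). Theorem 2 applies to the M-estimator, but Theorem 1 makes no claim about it. Part (i) holds path by path, so it also bounds risk conditional on the in-sample data. Parts (ii) and (iii) concern unconditional risk.

**Initial values.** A starting value $f_0\ne0$ is handled by subtracting it from the outcomes and the forecasts. This replaces $\omega$ by $\omega+(B-\mathbf I)f_0$.

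**Parametrized transformations.** Suppose $s$ ranges over a finite family $\mathcal S$. Run one set of bands for each member, divide $\epsilon$ by $|\mathcal S|$, and sum over all bands in (3). The proof is unchanged, with the unused bands compared to zero, and $\log|\mathcal S|$ is added to the logarithmic factors. A Lipschitz family $s_\lambda$ reduces to this case by a grid, because changing every $x_t$ by at most $\varepsilon$ in $\ell_1$ changes $f_{\theta t}$ by at most $HN\bar A\varepsilon$ in $\ell_1$.

## 4 Sketch of proof of Theorems 1 and 2

In Steps 1 to 4, fix $\theta\in\Theta(1)$ and write $f_t=f_{\theta t}$. Sums over $\zeta$ run over the $8n$ bands of one scale.

**Step 1: Factorization.** Define the polynomials

$$P_n(y)=\frac1n\sum_{j=2n-2}^{3n-3}y^j,\qquad Q_n(y)=\frac12\sum_{j=0}^{2n-1}y^j+\frac12\sum_{j=0}^{3n-1}y^j.$$

For each band and each $m=1,\dots,N$, put

$$u_m=P_n(\zeta B)\mathbf e_m,\qquad w_m^*=\mathbf e_m'Q_n(\zeta B)\mathbf A,\qquad g_{mt}=w_m^*z_t.$$

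Let $f_t^{(n)}=\sum_\zeta\sum_mu_mw_m^*\tilde z_t$, and write $[\,\cdot\,]_j$ for the coefficient of $y^j$.

**Proposition 1.** *(a) $f_t^{(n)}=\sum_j[P_nQ_n]_jB^j\mathbf Ax_{t-j}$, and $f_t=\sum_{n\in\mathcal N}f_t^{(n)}$ for $t\le H$.*

*(b) For every $m$ and every $\psi\in[-1,1]^N$,*

$$\sum_\zeta|\psi'u_m|^2\le8,\qquad \sum_\zeta\|u_m\|_2^2\le8,\qquad \sum_\zeta\|u_m\|_1^2\le8\min\{n,N\}.$$

*(c) The following inequality holds both with and without the expectations:*

$$\sum_m\Big(\sum_\zeta\sum_{t\in I_n}\mathbb E|g_{mt}|^2\Big)^{1/2}\le\frac92\sum_m\Big(\sum_{t=T-8n+1}^H\mathbb Ef_{mt}^2\Big)^{1/2}.$$

This is the central step. A scale has $8n$ bands, yet the first two bounds in (b) and the bound in (c) do not grow with $n$. The dyadic splitting is of Littlewood–Paley type, in the spirit of Peller (1982) and Lee (2022). Part (c) relies on the identity $\mathbf Ax_t=f_t-Bf_{t-1}$, which is available because the state is the forecast.

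**Step 2: Leverage.** In each band, let $\mathcal M$ be the set of marked dates, and let $h_t=\tilde z_t^*D_t^{-1}\tilde z_t$ for $T<t\le H$.

**Proposition 2.** *In every band, $a_n|\mathcal M|\le C\hat\Lambda$ and $h_t\le4T$. For every $n$ and $m$,*

$$\sum_\zeta\sum_{t=T+1}^Hh_t|\psi_t'u_m|^2\le CNT\hat\Lambda.$$

Keeping only high-leverage observations is a device from streaming algorithms (Woodruff and Yasuda, 2022). The choice of the weight $a_n$ produces the factor $J$.

**Step 3: Learning within a band.** Define the quadratic forms

$$\alpha(u)=\|u\|_2^2+\frac1{NT}\sum_{t=T+1}^Hh_t|\psi_t'u|^2,\qquad \beta(w)=w^*D_Hw+\frac1T\sum_{t=T+1}^H|w^*\tilde z_t|^2.$$

**Proposition 3.** *Fix a band. For any vectors $\dot u_m\in\mathbb C^N$ and $\dot w_m\in\mathbb C^{N+1}$, let $\Omega=\sum_m[\alpha(\dot u_m)+\beta(\dot w_m)]$. Then*

$$2\eta\sum_{t=T+1}^H\psi_t'\operatorname{Re}\Big(\sum_m\dot u_m\dot w_m^*\tilde z_t-W_t^{12}\tilde z_t\Big)\le\epsilon(M+1)(2N+1)+\Omega\Big(1+\log_+\frac\Omega\epsilon\Big).$$

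The proof adapts known tools. These are matrix exponential weights (Tsuda, Rätsch, and Warmuth, 2005; Hazan, Kale, and Shalev-Shwartz, 2012), a second-order correction (Steinhardt and Liang, 2014; Foster, Rakhlin, and Sridharan, 2018), reward–regret duality (McMahan and Orabona, 2014) and time-varying norms (Cutkosky, 2020). The direction of $\psi_t$ enters only through $\psi_t'u$. Together with Proposition 1(b), this is why cross-sectional dependence costs nothing.

**Step 4: Basic inequality.** For $k\ge2$, define $V_{nm}\ge0$ by

$$V_{nm}^2=\sum_\zeta\Big[\frac1T\sum_{t\in I_n}|g_{mt}|^2+I(8n\le T)\,J^{2/k}\Big(\frac1T\sum_{t\in I_n}|g_{mt}|^k\Big)^{2/k}\Big].$$

**Proposition 4.** *For every data sequence, every $k\ge2$ and every $\mathcal N'\subseteq\mathcal N$,*

$$\frac1M\sum_{t=T+1}^H\Big[l_t(\hat f_t)-l_t\Big(\sum_{n\in\mathcal N'}f_t^{(n)}\Big)\Big]\le C\hat\Lambda^2\sqrt{\frac NT}\Big(\frac{\log T}T+\sum_{n\in\mathcal N'}\frac1N\sum_mV_{nm}\Big).$$

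Theorem 1 follows by bounding $V_{nm}$ through Proposition 1(c).

**Step 5: Lower bounds.** Let $s$ be coordinatewise and even. A *design* is a strictly stationary sequence of magnitudes $y_t\in(0,1]^N$, patterns $\pi_t\in[-1,1]^N$ and vectors $\Xi_t\in[-1,1]^d$. The data will satisfy $|Y_{it}|=y_{it}$, so the design determines the predictors.

**Proposition 5.** *Suppose there are parameters $\theta(\mathbf a)$, $\mathbf a\in\{-1,1\}^d$, with $f_{\theta(\mathbf a)\,it}=\mathbf a'F_{it}$ for vectors $F_{it}$ determined by the design. Suppose that, for some $\kappa>0$ and all $T<t\le H$,*

*(a) $\|F_{it}\|_2\le y_{it}/(2\sqrt{\log T})$;*

*(b) $N^{-1}\sum_i\pi_{it}F_{it}=\kappa\,\Xi_t/\sqrt{d\log T}$ and $N^{-1}\sum_i|\pi_{it}|y_{it}\le C_1\kappa$;*

*(c) $d\le T$, $\ \mathbb E\|\Xi_t\|_2^2\ge d/C_1$ and $\mathbb E\big\|\sum_{t'=0}^H\Xi_{t'}\Xi_{t'}'\big\|_{\rm op}\le C_1T\log T$.*

*Then there are strictly stationary laws for $\{Y_t\}$, indexed by $\mathbf a$ and with $|Y_{it}|=y_{it}$, under which every forecasting rule satisfies, on average over $\mathbf a$,*

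$$R(\tilde f)-R(\theta(\mathbf a))\ge\frac{c\,\underline\tau\,\kappa}{\log^2T}\sqrt{\frac dT}-\frac1{T^2}.$$

*Here $c$ depends only on $\gamma$ and $C_1$.*

Both parts of Theorem 2 take $B$ to be a delay line, a standard hard example (see Marsden and Hazan, 2025). In part (i), bursts of changing frequency excite the line. In part (ii), the line amplifies a signal stored in few coordinates.

## 5 Concluding Remarks

When the feedback matrix has column sums at most one, a VAR for VaR of bounded size can be matched out of sample from about as many observations as there are series. The tails of the predictors determine the minimax rate, and column sums above one raise the required sample size to the order of the number of parameters.

Three questions remain open. The upper and lower bounds differ by a power of $\log T$. The process in Theorem 2(i) has a periodic component, so the factor $J^{1/k}$ might be avoidable under mixing conditions that are uniform in $N$. Finally, the results do not say whether an estimator that stays inside the class can attain the same rates.

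## A Proofs

### A.1 Upper bounds

**Proof of Proposition 1.** *(a)* Direct calculation gives

$$P_1=1,\qquad P_{2n}=\tfrac12(y^{2n}+y^{3n})P_n,\qquad (1-y)Q_n=1-\tfrac12(y^{2n}+y^{3n}).$$

Hence $(1-y)P_nQ_n=P_n-P_{2n}$, and for every $\bar n\in\mathcal N$,

$$\sum_{n\in\mathcal N,\ n\le\bar n}P_nQ_n=\frac{1-P_{2\bar n}}{1-y}.\tag{4}$$

The coefficients of (4) lie in $[0,1]$ and equal one in all degrees below $4\bar n-2$.

Next, $\tilde z_t=(8n)^{-1}\sum_j\tilde v_j\zeta^{-j}x_{t-j}$, where $\tilde v_j=n^{-1}\sum_{i=0}^{n-1}v_{j-i}$. The sequence $v$ is supported on $[0,7n-2]$ and equals one on $[n-1,6n-1]$. So $\tilde v$ is supported on $[0,8n-3]$ and equals one on $[2n-2,6n-1]$. Fourier inversion gives $\sum_\zeta\zeta^j\tilde z_t=\tilde v_jx_{t-j}$ for $0\le j<8n$.

The polynomial $P_nQ_n$ involves only the degrees from $2n-2$ to $6n-4$. Therefore

$$f_t^{(n)}=\sum_\zeta(P_nQ_n)(\zeta B)\mathbf A\tilde z_t=\sum_j[P_nQ_n]_jB^j\mathbf Ax_{t-j}.$$

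For $\bar n=\max\mathcal N$ one has $4\bar n-2\ge H$. Since $f_t=\sum_{j=0}^{t-1}B^j\mathbf Ax_{t-j}$, equation (4) gives the second claim.

*(b)* Because $\|B^j\mathbf e_m\|_1\le1$, Parseval's identity gives

$$\sum_\zeta|\psi'u_m|^2=\frac{8n}{n^2}\sum_{j=2n-2}^{3n-3}(\psi'B^j\mathbf e_m)^2\le8.$$

The same calculation bounds $\sum_\zeta\|u_m\|_2^2$. The third bound follows from $\|u_m\|_1^2\le\min\{1,N\|u_m\|_2^2\}$.

*(c)* Substituting $\mathbf Ax_t=f_t-Bf_{t-1}$ and shifting the index gives $\mathbf Az_t=(\mathbf I-\zeta B)\phi_t+n^{-1}\chi_t$, where

$$\phi_t=\frac1{8n}\sum_jv_{j-1}\zeta^{-j}f_{t-j},\qquad \chi_t=\frac1{8n}\sum_jn(v_j-v_{j-1})\zeta^{-j}f_{t-j}.$$

In both sums the weights are at most one in absolute value and are supported on $[0,7n-1]$. By Parseval's identity, each of $\sum_\zeta\sum_{t\in I_n}|\phi_{mt}|^2$ and $\sum_\zeta\sum_{t\in I_n}|\chi_{mt}|^2$ is at most $\sum_{t=T-8n+1}^Hf_{mt}^2$.

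The vector $g_t=(g_{1t},\dots,g_{Nt})'$ equals

$$g_t=\big[\mathbf I-\tfrac12(\zeta B)^{2n}-\tfrac12(\zeta B)^{3n}\big]\phi_t+n^{-1}Q_n(\zeta B)\chi_t.$$

Let $|B|$ be the matrix of absolute values of the entries of $B$. The two matrices in this display are dominated entrywise by $\mathbf I+\frac12|B|^{2n}+\frac12|B|^{3n}$ and $n^{-1}Q_n(|B|)$. The dominating matrices do not depend on $\zeta$, and their column sums are at most $2$ and $5/2$. Apply Minkowski's inequality to each coordinate, in $L_2$ over $\zeta$, $t$ and the probability space, and sum over $m$. A degenerate probability gives the pathwise version. ∎

**Proof of Proposition 2.** Since $\|z_t\|_2\le\max_{t'\le H}\|x_{t'}\|_2$ and $a_n\le1$,

$$\mathcal D:=\log\frac{\det D_H}{\det D_{T-n}}\le CN\hat\Lambda.$$

A marked date multiplies the determinant by $1+y$, where $y=a_nz_t^*D_{t-1}^{-1}z_t>a_nN$. As $a_nN\le1$, it follows that $|\mathcal M|a_nN/2\le\mathcal D$, which is the first claim. At a marked date one also has $a_nz_t^*D_t^{-1}z_t=y/(1+y)\le\log(1+y)$. Thus

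$$\sum_{t\in\mathcal M}z_t^*D_t^{-1}z_t\le\mathcal D/a_n.\tag{5}$$

Split the average that defines $\tilde z_t$ into its unmarked terms and its marked terms. Call the second part $z_t^\circ$, and put $h_t^\circ=z_t^{\circ*}D_t^{-1}z_t^\circ$. Since $D_t$ is nondecreasing, the unmarked part has $D_t^{-1}$-norm at most $\sqrt N$. Hence $h_t\le2N+2h_t^\circ$.

For every $w$, the Cauchy–Schwarz inequality gives

$$|w^*z_t^\circ|^2\le\frac1n\sum_{t'\in\mathcal M\cap(t-n,t]}|w^*z_{t'}|^2\le\frac{w^*D_tw}{na_n}.$$

So $h_t^\circ\le1/(na_n)\le T$, and $h_t\le4T$. Convexity also gives $h_t^\circ\le n^{-1}\sum_{t'\in\mathcal M\cap(t-n,t]}z_{t'}^*D_{t'}^{-1}z_{t'}$. By (5), $\sum_th_t^\circ\le\mathcal D/a_n$.

For the last claim there are two cases. If $a_n=1/(nN)$, then $h_t\le4N$, and the first bound in Proposition 1(b) finishes the proof. Otherwise $a_n=J/T$ and $n<T/(NJ)$, which implies $\min\{n,N\}\le J$. Proposition 1(b) then yields

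$$\sum_\zeta\sum_th_t|\psi_t'u_m|^2\le16NM+2\sum_\zeta\|u_m\|_1^2\sum_th_t^\circ\le16NM+16J\cdot\frac{CN\hat\Lambda T}J.\qquad∎$$

**Proof of Proposition 3.** Define

$$\Phi_t=\operatorname{tr}\exp(\mathbf D_t^{-1/2}\Sigma_t\mathbf D_t^{-1/2}),\qquad \Phi_t^-=\operatorname{tr}\exp(\mathbf D_t^{-1/2}\Sigma_{t-1}\mathbf D_t^{-1/2}).$$

By the Courant–Fischer theorem, the eigenvalues of $\mathbf D^{-1/2}\Sigma\mathbf D^{-1/2}$ are max–min values of the ratio $y^*\Sigma y/y^*\mathbf Dy$. Their positive parts therefore cannot increase when $\mathbf D$ increases. Hence $\Phi_t^-\le\Phi_{t-1}+2N+1$.

The Hermitian matrix $E_t=\eta\mathbf D_t^{-1/2}G_t\mathbf D_t^{-1/2}$ has norm $\eta\|\psi_t\|_2h_t^{1/2}\le1/2$, by Proposition 2. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, one has $\exp(E_t-E_t^2)\preceq\mathbf I+E_t$. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for Hermitian $X$ and $Y$. It gives

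$$\epsilon\Phi_t\le\epsilon\Phi_t^-+\eta\operatorname{tr}(W_tG_t)=\epsilon\Phi_t^-+2\eta\,\psi_t'\operatorname{Re}(W_t^{12}\tilde z_t).$$

Summing over $t$ and using $\Phi_T=2N+1$,

$$\epsilon\Phi_H\le\epsilon(M+1)(2N+1)+2\eta\sum_t\psi_t'\operatorname{Re}(W_t^{12}\tilde z_t).\tag{6}$$

Stack $\dot u_m$ and $\dot w_m$ into a vector $y_m$. Because $G_t\mathbf D_t^{-1}G_t=\operatorname{diag}(h_t\psi_t\psi_t',\ \|\psi_t\|_2^2\tilde z_t\tilde z_t^*)$ and $\eta^2\le1/(NT)$,

$$\sum_my_m^*\Sigma_Hy_m\ge2\eta\sum_t\psi_t'\operatorname{Re}\sum_m\dot u_m\dot w_m^*\tilde z_t-\Omega.\tag{7}$$

Let $\lambda$ be the largest eigenvalue of $\mathbf D_H^{-1/2}\Sigma_H\mathbf D_H^{-1/2}$, and let $\Omega_0=\sum_my_m^*\mathbf D_Hy_m\le\Omega$. Fenchel's inequality for the exponential gives

$$\sum_my_m^*\Sigma_Hy_m\le\lambda\Omega_0\le\epsilon e^\lambda+\Omega_0\log(\Omega_0/\epsilon)\le\epsilon\Phi_H+\Omega\log_+(\Omega/\epsilon),$$

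with $0\log0=0$. Combining this with (6) and (7) proves the claim. ∎

**Proof of Proposition 4.** Propositions 1(b) and 2 give $\sum_\zeta\alpha(u_m)\le C\hat\Lambda$. For the other factor, Jensen's inequality gives

$$\beta(w_m)\le\delta\|w_m\|_2^2+a_n\sum_{t\in\mathcal M}|g_{mt}|^2+\frac1T\sum_{t\in I_n}|g_{mt}|^2.$$

The entries of $w_m$ are at most $5nN\bar A/2$ in modulus, so $\delta\sum_\zeta\|w_m\|_2^2\le CT^{-2}$. If $8n>T$, then $a_n\le8/T$, and the middle term is at most eight times the last. If $8n\le T$, Hölder's inequality and Proposition 2 give

$$a_n\sum_{t\in\mathcal M}|g_{mt}|^2\le(a_n|\mathcal M|)^{1-2/k}\Big(a_n\sum_{t\in I_n}|g_{mt}|^k\Big)^{2/k}\le C\hat\Lambda J^{2/k}\Big(\frac1T\sum_{t\in I_n}|g_{mt}|^k\Big)^{2/k}.$$

In both cases $\sum_\zeta\beta(w_m)\le C\hat\Lambda\tilde V_{nm}^2$, where $\tilde V_{nm}=V_{nm}+1/T$.

Apply Proposition 3 in every band. For $n\notin\mathcal N'$, use zero vectors. For $n\in\mathcal N'$, use $\dot u_m=\tilde V_{nm}^{1/2}u_m$ and $\dot w_m=\tilde V_{nm}^{-1/2}w_m$. This leaves $u_mw_m^*$ unchanged and gives

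$$\sum_\zeta\Omega\le C\hat\Lambda\sum_m\tilde V_{nm}.$$

The crude bound $\tilde V_{nm}\le CT^4\bar A\max_t\|x_t\|_2$ shows that $1+\log_+(\Omega/\epsilon)\le C\hat\Lambda$. Each $f_t^{(n)}$ is real, so summing over the bands yields

$$2\eta\sum_{t=T+1}^H\psi_t'\Big(\sum_{n\in\mathcal N'}f_t^{(n)}-\hat f_t\Big)\le\frac{CN}T+C\hat\Lambda^2\sum_{n\in\mathcal N'}\sum_m\tilde V_{nm}.$$

Divide by $2\eta NM$, and use (2) and $|\mathcal N|\le C\log T$. ∎

**Proof of Theorem 1.** *(i)* Take $k=2$. Proposition 1(c) gives $N^{-1}\sum_mV_{nm}\le C\sqrt J\,\hat\sigma(\theta)$. Apply Proposition 4 with $\mathcal N'=\mathcal N$.

*(ii)* Suppose $8n\le T$. For $t\in I_n$, the variable $g_{mt}$ is a fixed linear filter that involves only predictors dated in $[1,H]$. By A.1, $\mathbb E|g_{mt}|^2$ is the same for all such $t$. Applying A.1 to the real and imaginary parts gives $\|g_{mt}\|_{L_k}^2\le K^2\mathbb E|g_{mt}|^2$. Since $|I_n|\asymp T$, Jensen's inequality gives

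$$\mathbb E\Big(\frac1T\sum_{t\in I_n}|g_{mt}|^k\Big)^{2/k}\le\frac{CK^2}T\sum_{t\in I_n}\mathbb E|g_{mt}|^2.$$

For $8n>T$ this term is absent from $V_{nm}$. So for every scale, Proposition 1(c) yields

$$\frac1N\sum_m\|V_{nm}\|_{L_2}\le CKJ^{1/k}\frac1N\sum_m\Big(\frac1T\sum_{t=T-8n+1}^H\mathbb Ef_{mt}^2\Big)^{1/2}\le CKJ^{1/k}\sigma(\theta).\tag{8}$$

Markov's inequality and a union bound give $\Pr(\hat\Lambda>\Lambda+\log H+y)\le e^{-2y}$ for $y\ge0$. Hence $\|\hat\Lambda^2\|_{L_2}\le C\Lambda^2$. Take expectations in Proposition 4 with $\mathcal N'=\mathcal N$, and use the Cauchy–Schwarz inequality and (8).

*(iii)* The zero forecast belongs to the class, so it suffices to consider $\theta$ with $R(\theta)\le R(0)\le\mu$. Since $\rho_{\tau_i}(y)\ge\underline\tau|y|$, some date $t_0\in(T,H]$ has $N^{-1}\mathbb E\|f_{t_0}\|_1\le2\mu/\underline\tau$. Interpolating $L_2$ between $L_1$ and $L_k$, A.1 implies $\|f_{mt_0}\|_{L_2}\le K^{k/(k-2)}\|f_{mt_0}\|_{L_1}$. Therefore

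$$\frac1N\sum_m\|f_{mt_0}\|_{L_2}\le2K^{k/(k-2)}\mu/\underline\tau.\tag{9}$$

For $j\ge T/16$ one has $\|B^j\|_1\le e^{-5\Lambda}$. Also $\|\mathbf Ax\|_1\le N\bar A\sqrt{N+1}\,\|x\|_2$. So for $t\le H$,

$$\sum_{j\ge T/16}\big\|\,\|B^j\mathbf Ax_{t-j}\|_1\big\|_{L_2}\le CT^{-2}.\tag{10}$$

The part of $f_t$ that comes from lags $j<T/2$ has the same second moments for all $t\in(T/2,H]$. By (10), $\|f_{mt}\|_{L_2}\le\|f_{mt_0}\|_{L_2}+CT^{-2}$ for these $t$.

Take $\mathcal N'=\{n\in\mathcal N:n\le T/16\}$. For these scales, the middle expression in (8) involves only dates $t>T/2$. By (9), it is at most $CK^{(2k-2)/(k-2)}J^{1/k}(\mu/\underline\tau+1/T)$.

Finally, by (4), the difference $f_t-\sum_{n\in\mathcal N'}f_t^{(n)}$ involves only lags $j\ge T/16$, with weights in $[0,1]$. By (10), it changes the risk by at most $CT^{-2}\le Cr_k/T$. Taking expectations in Proposition 4, as in part (ii), completes the proof. ∎

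### A.2 Lower bounds

**Proof of Proposition 5.** Draw $\mathbf a$ uniformly and independently of the design. Let $Z_t$ be i.i.d. standard normal variables, independent of both, and let $\nu\in(0,T^{-1/2}]$ be chosen below. Put

$$S_t=\operatorname{sign}(\nu\,\mathbf a'\Xi_t+Z_t).$$

Given all these variables, draw $Y_{it}\in\{-y_{it},y_{it}\}$ independently, with $\Pr(Y_{it}<0)=\tau_i-\underline\tau\pi_{it}S_t$. For each $\mathbf a$ the process is strictly stationary. All expectations below include the average over $\mathbf a$.

Consider a forecast $f$ for coordinate $i$, and average over the draw of $Y_{it}$. Its loss minus the loss of the zero forecast equals $-\underline\tau\pi_{it}S_tf$ if $|f|\le y_{it}$. For general $f$, it exceeds that value by at most $(|f|-y_{it})_+$.

*The benchmark.* Hoeffding's inequality and (a) give $\mathbb E(|\mathbf a'F_{it}|-y_{it})_+\le T^{-2}$. For real $y$,

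$$y\,\mathbb E\operatorname{sign}(y+Z_t)\ge\sqrt{2/\pi}\,(y^2-y^4/6).$$

Given the design, $y=\nu\mathbf a'\Xi_t$ satisfies $\mathbb Ey^2\le1$ and $\mathbb Ey^4\le3(\mathbb Ey^2)^2$. Hence $\mathbb E[S_t\mathbf a'\Xi_t]\ge c\nu d$ by (c). Then (b) gives

$$R(\theta(\mathbf a))\le R(0)-c\,\underline\tau\kappa\nu\sqrt{d/\log T}+T^{-2}.\tag{11}$$

*An arbitrary rule.* Let $\hat S_t$ be the conditional mean of $S_t$ given the whole design and $S_0,\dots,S_{t-1}$. Conditioning on $Y_0,\dots,Y_{t-1}$ as well does not change it. Clipping $\tilde f_{it}$ to $[-y_{it},y_{it}]$ can only reduce the loss. By (b),

$$R(\tilde f)\ge R(0)-C_1\underline\tau\kappa\,\frac1M\sum_{t=T+1}^H\mathbb E|\hat S_t|.\tag{12}$$

Condition on the design, and put $\Gamma=\sum_{t=0}^H\Xi_t\Xi_t'$. Following the second-moment method of Ingster and Suslina (2003), compare the law of $(\nu\mathbf a'\Xi_t+Z_t)_{t=0}^H$ with that of $(Z_t)_{t=0}^H$. With $\dot{\mathbf a}$ an independent copy of $\mathbf a$, the likelihood ratio has second moment

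$$\mathbb E\exp(\nu^2\mathbf a'\Gamma\dot{\mathbf a})\le\mathbb E\exp(\nu^4\|\Gamma\mathbf a\|_2^2/2)\le\exp(\nu^4d\|\Gamma\|_{\rm op}^2/2).$$

The Kullback–Leibler divergence is therefore at most $\nu^4d\|\Gamma\|_{\rm op}^2/2$, and taking signs cannot increase it. The chain rule and Pinsker's inequality give

$$\sum_{t=0}^H\mathbb E[\hat S_t^2\mid\text{design}]\le\nu^4d\|\Gamma\|_{\rm op}^2.$$

By the Cauchy–Schwarz inequality and (c), the average in (12) is at most $C\nu^2\sqrt{dT}\log T$. Subtract (11) from (12), and take $\nu=c_0T^{-1/2}(\log T)^{-3/2}$ with $c_0$ sufficiently small. ∎

Condition (c) will be checked with the following consequence of Tropp (2015, Theorem 4.1.1). If a $d_1\times d_2$ random matrix $\mathbf X$ is a linear combination of fixed matrices with independent random signs as coefficients, then

$$\mathbb E\|\mathbf X\|_{\rm op}^2\le2\big(1+\log(d_1+d_2)\big)\max\big\{\|\mathbb E\mathbf X\mathbf X'\|_{\rm op},\ \|\mathbb E\mathbf X'\mathbf X\|_{\rm op}\big\}.\tag{13}$$

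In both constructions below, $d=NL$ for an integer $L$, and $\mathbf a$ consists of blocks $\mathbf a_1,\dots,\mathbf a_L\in\{-1,1\}^N$. The matrix $\mathbf X$ has rows $\Xi_0',\dots,\Xi_H'$, and $\Delta=1/(16\sqrt{d\log T})$.

**Proof of Theorem 2(i).** Let $L=\lfloor J\rfloor$ and $b=L^{1/k-1/2}\le1$. Then $L\le N$ and $d\le NL^2\le T$.

*The design.* Let $U$ be uniform on $\{0,\dots,3L^2-1\}$. Write $t+U=3Lq+\varphi$ with $0\le\varphi<3L$, and call $q$ the block of date $t$. Put $\vartheta_q=2\pi q/L$. With independent vectors of random signs $\xi_t^0,\xi_q\in\{-1,1\}^N$, define

$$X_t=\begin{cases}\xi_t^0,&\varphi<L,\\ b\,\xi_q\cos(\vartheta_q\varphi),&\varphi\ge L.\end{cases}$$

Call $t$ *active* if $\varphi\ge2L$. Set $y_{it}=b(3+X_{i,t+1})/16$ at active dates and $y_{it}=(3+X_{i,t+1})/4$ otherwise. The two ranges $[b/8,b/4]$ and $[1/2,1]$ are disjoint. So there is an even, piecewise linear $s$ with $s(Y_{t-1})=X_t$. The uniform shift $U$ makes the construction strictly stationary.

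*Assumption A.1.* Let $V=\sum_t\mathbf c_t'X_t$ and $\|\mathbf c\|^2=\sum_t\|\mathbf c_t\|_2^2$. Given $U$, the variable $V$ is a weighted sum of independent signs, with variance

$$\sum_{t:\,\varphi<L}\|\mathbf c_t\|_2^2+b^2\sum_q\Psi_q(\vartheta_q),\qquad \Psi_q(\vartheta)=\Big\|\sum_{t\in\text{block }q,\ \varphi\ge L}\mathbf c_t\cos(\vartheta\varphi)\Big\|_2^2.$$

The first term shows that $\mathbb EV^2\ge\|\mathbf c\|^2/3$.

Now condition on $U$ modulo $3L$. This fixes the partition of the dates into blocks, and leaves the frequency of each block uniform over its $L$ possible values. By Parseval's identity, the sum of $\Psi_q$ over these values is at most $2L\sum_{t\in\text{block }q}\|\mathbf c_t\|_2^2$. The conditional $L_{k/2}$ norm of $\Psi_q$ is therefore at most $2L^{1-2/k}\sum_{t\in\text{block }q}\|\mathbf c_t\|_2^2$.

Since $b^2L^{1-2/k}=1$, Minkowski's inequality shows that the variance given $U$ has $L_{k/2}$ norm at most $3\|\mathbf c\|^2$. Thus $\mathbb EV^2\le3\|\mathbf c\|^2$, and Khintchine's inequality gives

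$$\|V\|_{L_k}^2\le3k\|\mathbf c\|^2\le9k\|V\|_{L_2}^2.$$

As $\mathbb EV=0$, allowing an added constant gives A.1 with $K=(1+9k)^{1/2}\le4\sqrt k$.

*The benchmarks.* Divide the first $N'=L\lfloor N/L\rfloor\ge N/2$ coordinates into groups of $L$, and forecast zero for the rest. At position $m$ of each group, use

$$f_{mt}=\Delta\,\mathbf a_m'X_t+f_{m+1,t-1},\qquad f_{L+1,t}\equiv0.$$

This defines $\theta(\mathbf a)\in\Theta(1)$, and $f_{mt}=\Delta\sum_{j=m}^L\mathbf a_j'X_{t-j+m}$ for $t\ge L$. The variance bound above gives $\sigma(\theta(\mathbf a))^2\le3\Delta^2d\le1$.

One has $\|F_{it}\|_2\le\Delta\sqrt d$ at all dates, and $\|F_{it}\|_2\le b\Delta\sqrt d$ at active dates. This is condition (a).

At active dates, let $\pi_{it}=\cos(\vartheta_q(\varphi+m))$ for a coordinate at position $m$. In all other cases let $\pi_{it}=0$. Put $\Xi_t=\varrho_t\otimes\xi_q$, where $\varrho_t\in[-1,1]^L$ vanishes at inactive dates and otherwise has entries

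$$\varrho_{jt}=\frac1L\sum_{m=1}^j\cos\big(\vartheta_q(\varphi+m)\big)\cos\big(\vartheta_q(\varphi+m-j)\big).$$

Then (b) holds with $\kappa=bN'/(16N)\ge b/32$ and any $C_1\ge8$.

*Condition (c).* By the product formula for cosines, the average of $\varrho_{jt}$ over the active dates of a block is $(j/2L)\cos(\vartheta_qj)$, or twice that if $\vartheta_q$ is a multiple of $\pi$. The average of $\cos^2(\vartheta_qj)$ over $q$ is at least $1/2$. One third of the dates are active. By Jensen's inequality,

$$\mathbb E\|\Xi_t\|_2^2\ge\frac N3\sum_{j=1}^L\frac{j^2}{8L^2}\ge\frac d{72}.$$

Now condition on $U$. The matrix $\mathbb E\mathbf X\mathbf X'$ is block diagonal. Its nonzero blocks have order at most $L$ and entries bounded by $NL$, so its norm is at most $NL^2\le T$.

Also $\mathbb E\mathbf X'\mathbf X=(\sum_t\varrho_t\varrho_t')\otimes\mathbf I_N$. For a real unit vector $w$, Jensen's inequality gives

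$$(w'\varrho_t)^2\le\frac1L\sum_{m=1}^L\Big|\sum_{j=m}^Lw_je^{-\mathrm i\vartheta_qj}\Big|^2.$$

By Parseval's identity, the sum of $(w'\varrho_t)^2$ over a full cycle of $3L^2$ dates is at most $L^2$. Hence $\|\mathbb E\mathbf X'\mathbf X\|_{\rm op}\le H/3+2L^2\le CT$, and (13) completes the verification of (c).

*Conclusion.* One has $\kappa\sqrt{d/T}\ge r_k/64$ and $r_k\ge T^{-1/2}$. Proposition 5 gives the bound on the risk for $T\ge T_0$.

For the realized loss, clip the rule to $[-1,1]^N$. This can only help it, and it bounds its loss by 2. By Hoeffding's inequality, the event $\max_{i,\,t\le H}|\mathbf a'F_{it}|>1$ has probability at most $2NHT^{-128}$. So the expected excess loss on the complement of this event satisfies the same lower bound, with a smaller $c$. Some realization in the complement attains it, and there $\hat\sigma(\theta(\mathbf a))\le1$. ∎

**Proof of Theorem 2(ii).** Let the entries of $X_t$ be independent random signs, and set $y_{it}=(3+X_{i,t+1})/4$. Then $X_{it}=4|Y_{i,t-1}|-3$ is a linear function of $x_t$. Khintchine's inequality, with constant $\sqrt{k-1}$, gives A.1 with $K=\sqrt k$.

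Let $L=\min\{\lfloor N/2\rfloor,\lfloor T/N\rfloor\}$, so that $\min\{N^2,T\}/3\le d\le T$. Put

$$b_m=\tfrac12N(\bar B-1)\bar B^{-m},\qquad m=1,\dots,L.$$

Since $\sum_m\lceil b_m\rceil\le N/2+L\le N$, there are disjoint layers of coordinates with sizes $\lceil b_m\rceil$. For $i$ in layer $m$, define

$$f_{it}=\frac{b_m}{\lceil b_m\rceil}\Delta\,\mathbf a_m'X_t+\frac{\bar B}{\lceil b_m\rceil}\sum_{i'\in\text{layer }m+1}f_{i',t-1},$$

where layer $L+1$ is empty. Forecast zero for the remaining coordinates.

The matrix $B$ is nilpotent and has column sums at most $\bar B$. The entries of $\mathbf A$ are at most $N$ in absolute value. Because $\bar Bb_{m+1}=b_m$, for $t\ge L$,

$$f_{it}=\frac{b_m}{\lceil b_m\rceil}\Delta\sum_{j=m}^L\mathbf a_j'X_{t-j+m},$$

and for earlier dates the sum is truncated. So $\sigma(\theta(\mathbf a))\le1$ and condition (a) holds.

Take $\pi_{it}=1$ on layer 1 and $\pi_{it}=0$ elsewhere, and let $\Xi_t=(X_t',\dots,X_{t-L+1}')'$. Condition (b) holds with $\kappa=(1-1/\bar B)/32$ and any $C_1\ge1/\kappa$.

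Finally, $\|\Xi_t\|_2^2=d$, $\ \mathbb E\mathbf X\mathbf X'=d\,\mathbf I$ and $\mathbb E\mathbf X'\mathbf X=(H+1)\mathbf I$. So (13) gives (c), and Proposition 5 proves the claim. ∎

## B Verification of Assumption A.1

Both examples use the following inequality of Rio (2009): martingale differences $\varepsilon_j$ satisfy $\|\sum_j\varepsilon_j\|_{L_k}^2\le(k-1)\sum_j\|\varepsilon_j\|_{L_k}^2$ for $k\ge2$.

**Lemma B.1 (Linear processes).** *Let $Y_t$ be integrable, and let $s(Y_t)=\bar s+\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$ converge in $L_2$. Suppose that the $\varepsilon_t$ are vector martingale differences with constant covariance matrix, and that $\|\mathbf c'\varepsilon_t\|_{L_k}\le K_0\|\mathbf c'\varepsilon_t\|_{L_2}$ for all $\mathbf c$, with $K_0\ge1$. Then A.1 holds with $K=K_0\sqrt k$.*

*Proof.* Any linear combination of the predictors has the form $c_0+V$, where $V=\sum_j\mathbf c_j'\varepsilon_j$. Rio's inequality and orthogonality give $\|V\|_{L_k}\le K_0\sqrt{k-1}\,\|V\|_{L_2}$. Since $\|c_0+V\|_{L_2}^2=c_0^2+\|V\|_{L_2}^2$, the triangle and Cauchy–Schwarz inequalities give the constant. Stationarity of the second moments is immediate. ∎

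**Lemma B.2 (Stochastic volatility).** *Let $Y_{it}=\varsigma_{it}\varepsilon_{it}$, and let $s$ be the coordinatewise absolute value. Suppose that $\varsigma_t\ge0$ and that $(1,\varsigma_{t-1}')'$ satisfies the conditions imposed on $x_t$ in A.1, with constant $K_1$. Suppose that the $\varepsilon_{it}$ are i.i.d. and independent of $\{\varsigma_t\}$, with $\mathbb E|\varepsilon_{it}|=1$ and*

$$\big\||\varepsilon_{it}|-1\big\|_{L_k}\le K_2\big\||\varepsilon_{it}|-1\big\|_{L_2}<\infty,\qquad K_2\ge1.$$

*Then A.1 holds with $K=K_1K_2\sqrt k$.*

*Proof.* Write $|Y_{it}|=\varsigma_{it}+\varsigma_{it}(|\varepsilon_{it}|-1)$. This splits any linear combination of the predictors into two orthogonal parts, each built from a covariance stationary process. The first part, which includes the constant, has an $L_k$ to $L_2$ ratio of at most $K_1$. The second is a sum of martingale differences indexed by $(i,t)$, each with ratio at most $K_1K_2$. By Rio's inequality its ratio is at most $K_1K_2\sqrt{k-1}$. The two parts combine as in Lemma B.1. ∎

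Neither lemma limits the strength of common factors or the rate at which autocorrelations decay.
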